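# Quantitative Convergence Bounds from Hitting Probabilities, without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A Markov chain Monte Carlo (MCMC) algorithm is run from some particular start, and its user needs to know how long it takes from there to approach the target distribution $\Pi$. Roberts and Rosenthal (2011) answered this question for independence samplers, including those which are not geometrically ergodic. Their upper bound comes from a coupling special to that algorithm. Their lower bound rests on an observation valid for any chain: a set which is unlikely to have been visited cannot yet have its stationary probability. Thus the total variation distance to stationarity after $n$ steps is at least
$$h_n \;=\; \sup_A \Big(\Pi(A) - \mathbf P[\text{the chain visits } A \text{ by time } n]\Big).$$

In this paper we prove a converse. For every reversible chain with non-negative spectrum, on any state space and from any initial distribution $\mu$, we show (Theorem 5) that
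$$h_t \;\le\; \|\mu P^t-\Pi\| \;\le\; h_n+\sqrt{n/t}\,,\qquad t\ge 100\,n .$$
No spectral gap, drift condition, minorisation condition or irreducibility is assumed. For other reversible chains, the upper bound holds after averaging two consecutive times. For an arbitrary chain with stationary distribution $\Pi$, it holds with error $3\sqrt{n/t}$ after averaging the first $t$ times. The order $\sqrt{n/t}$ cannot be improved (Theorem 12).

The method has two further applications. First, a chain need not coalesce with a stationary copy for a coupling to bound its convergence. It suffices that the two paths cross, at possibly different times and under an arbitrary joint law (Theorem 10). Second, the plain ergodic average is nearly optimal for estimating the means of functions with values in $[0,1]$. Its worst-case error after $t$ steps is at most a universal multiple of that of the best estimator using $n$ steps, plus $O(\sqrt{n/t})$ (Theorem 11).

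Connections between mixing and hitting go back to Aldous (1982) and Lovász and Winkler (1998). Peres and Sousi (2015) and Oliveira (2012) proved that the *worst-start* mixing time of a finite reversible chain, lazy or in continuous time, is comparable to the largest expected hitting time of a large set. Anderson et al. (2018) extended this to strong Feller chains and to certain MCMC algorithms. These quantities are infinite unless the chain is uniformly ergodic. For a *given* start, the closest results are those of Basu et al. (2017) and Hermon (2018). They compare mixing and hitting times up to an additive multiple of the relaxation time, which is infinite when there is no spectral gap. Our bound has no such term, and it implies the worst-start upper bound on arbitrary state spaces (Corollary 7). Existing bounds for non-geometric chains instead use drift conditions (Douc et al., 2007), weak Poincaré inequalities (Andrieu et al., 2022), or the structure of the independence sampler (Deligiannidis et al., 2026; Brown, 2026).

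## 2. Preliminaries.

Let $P$ be a Markov kernel on a measurable space $(\mathcal X,\mathcal F)$, with a stationary probability distribution $\Pi$. Let $\{X_k\}$ be the chain, and write $\mathbf P_\mu$ and $\mathbf E_\mu$ when $X_0\sim\mu$. The distribution $\mu$ is arbitrary, and may be a point mass. All sets and functions are taken to be measurable. We write $\nu(f)=\int f\,d\nu$, let $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$, and let $\|\cdot\|_2$ be the norm of $L^2(\Pi)$.

We call $P$ *positive* if it is reversible with respect to $\Pi$ and its spectrum on $L^2(\Pi)$ lies in $[0,1]$. Lazy reversible chains, random-scan Gibbs samplers and independence samplers are all positive.

With $\tau_A=\inf\{k\ge0: X_k\in A\}$, define
$$d_t=\|\mu P^t-\Pi\|,\qquad \bar d_t=\Big\|\frac1t\sum_{k=0}^{t-1}\mu P^k-\Pi\Big\|,\qquad h_n=\sup_{A}\Big(\Pi(A)-\mathbf P_\mu[\tau_A\le n]\Big).$$
Thus $\bar d_t$ is the largest bias of an ergodic average of a $[0,1]$-valued function. Since $\mu P^k(A)\le \mathbf P_\mu[\tau_A\le t]$ for $k\le t$, we have
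$$h_t\le d_t\qquad\text{and}\qquad h_t\le \bar d_t. \tag{1}$$
Applying the definition of $h_n$ to the sets $\{\varphi>u\}$ and integrating over $u\in(0,1)$ gives
$$\Pi(\varphi)\;\le\; h_n+\mathbf E_\mu\Big[\max_{0\le k\le n}\varphi(X_k)\Big]\qquad\text{for all }\varphi:\mathcal X\to[0,1]. \tag{2}$$

Fix an integer $n\ge1$, and consider the occupation measure
$$m=\frac1n\sum_{k=0}^{2n-1}\mu P^k .$$
Let $\rho$ be the density with respect to $\Pi$ of the absolutely continuous part of $m$. We set $\rho=\infty$ on a $\Pi$-null set carrying the singular part. Then $\Pi(\rho)\le2$, and for every $\psi\ge0$,
$$m(\psi)\ge\Pi(\rho\psi),\quad\text{with equality if }\psi=0\text{ on }\{\rho=\infty\}. \tag{3}$$
Let $\zeta$ be uniform on $\{n,\dots,2n-1\}$, independently of the chain. Finally, for bounded $F$, put
$$V(F)=\|F\|_2^2-\|PF\|_2^2,\qquad \sigma(F)=\sqrt{2nV(F)}+3n\,\|F-PF\|_2 .$$
Here $V$ is a non-negative quadratic form, and $\sigma(1-F)=\sigma(F)$.

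## 3. Hitting Bounds.

The difficulty in using (2) is that the maximum is not attained at a stopping time. Moreover, we can control the fluctuations of a function along the *stationary* chain, but $\mu$ may be singular. We handle both problems by subtracting a small multiple of $\rho$ from the function. This costs little under $\Pi$, and a last-exit decomposition then transfers the problem to the stationary chain.

**Lemma 1.** *Let $G:\mathcal X\times\mathcal X\to\mathbf R$ be bounded, let $\gamma>0$, and let $\Delta=\max_{0\le k\le 2n}G(X_k,X_{2n})^+$. Then*
$$\mathbf E_\mu\Big[\max_{0\le k\le\zeta}\big(G(X_k,X_\zeta)-\gamma\rho(X_k)\big)^+\Big]\;\le\;\frac{\mathbf E_\Pi[\Delta^2]}{2\gamma}.$$

**Proof.** Write $M$ for the maximum on the left, and fix $u>0$. For $0\le k\le l$, let $E_{k,l}$ be the event that
$$G(X_k,X_l)-\gamma\rho(X_k)>u,\qquad\text{and}\qquad G(X_i,X_l)-\gamma\rho(X_i)\le u\ \text{ for all } k<i\le l .$$
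For fixed $l$ these events are disjoint, and on $\{\zeta=l\}$ their union is $\{M>u\}$.

Let $\psi_j(y)=\mathbf P_y[E_{0,j}]$, which vanishes where $\rho=\infty$. The Markov property at time $k$ gives $\mathbf P_\mu[E_{k,l}]=\mu P^k(\psi_{l-k})$. Hence, by (3),
$$\mathbf P_\mu[M>u]=\frac1n\sum_{l=n}^{2n-1}\sum_{k=0}^{l}\mu P^k(\psi_{l-k})\;\le\;\sum_{j=0}^{2n-1}m(\psi_j)=\sum_{j=0}^{2n-1}\Pi(\rho\psi_j).$$
By stationarity,
$$\Pi(\rho\psi_j)=\mathbf E_\Pi\big[\rho(X_{2n-j})\,\mathbf 1_{E_{2n-j,\,2n}}\big].$$
The events on the right are disjoint as $j$ varies, and on the $j^{\rm th}$ of them $\gamma\rho(X_{2n-j})<\Delta-u$. Therefore
$$\mathbf P_\mu[M>u]\le\gamma^{-1}\,\mathbf E_\Pi[(\Delta-u)^+].$$
Now integrate over $u>0$. ∎

**Lemma 2.** *Let $F:\mathcal X\to[0,1]$ and $F_*=\min_{0\le j\le n}P^jF$. Then*
$$\mathbf E_\Pi\Big[\Big(\max_{0\le k\le 2n}F(X_k)-F_*(X_{2n})\Big)^2\Big]\le\sigma(F)^2 .$$

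**Proof.** Under $\mathbf P_\Pi$, the variables $\xi_i=F(X_i)-PF(X_{i-1})$ are martingale differences with variance $V(F)$. Let
$$D_l=\max_{0\le k\le l}\Big(-\sum_{i=k+1}^l\xi_i\Big).$$
Then $D_0=0$ and $D_{l+1}=(D_l-\xi_{l+1})^+$, so $\mathbf E_\Pi[D_{l+1}^2]\le\mathbf E_\Pi[D_l^2]+V(F)$. Thus $\mathbf E_\Pi[D_{2n}^2]\le2nV(F)$. (This is a classical estimate; compare Dubins and Schwarz, 1988.)

Since $F(X_i)-F(X_{i+1})=(F-PF)(X_i)-\xi_{i+1}$, we have
$$0\le\max_{k\le 2n} F(X_k)-F_*(X_{2n})\le D_{2n}+\sum_{i=0}^{2n-1}|F-PF|(X_i)+\sum_{j=0}^{n-1}\big|P^j(F-PF)\big|(X_{2n}).$$
Each of the last $3n$ terms has $L^2$ norm at most $\|F-PF\|_2$, so the triangle inequality finishes the proof. ∎

**Lemma 3.** *Let $F:\mathcal X\to[0,1]$ and $\gamma>0$. Put $\varphi=(F-\gamma\rho)^+$ and $W=(P^{2n-\zeta}F)(X_\zeta)$. Then $\Pi(F-\varphi)\le2\gamma$, $\ \mathbf E_\mu[W]=\mu P^{2n}(F)$, and*
$$\mathbf E_\mu\Big[\Big(\max_{0\le k\le n}\varphi(X_k)-W\Big)^+\Big]\le\frac{\sigma(F)^2}{2\gamma}.$$

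**Proof.** The first claim holds because $0\le F-\varphi\le\gamma\rho$. The second follows by conditioning on $\zeta$. For the third, note that $W\ge F_*(X_\zeta)\ge0$, so
$$(\varphi(X_k)-W)^+\le\big(F(X_k)-F_*(X_\zeta)-\gamma\rho(X_k)\big)^+ .$$
Since $\zeta\ge n$, we may apply Lemma 1 with $G(y,z)=F(y)-F_*(z)$, and then Lemma 2. ∎

It remains to choose $F$ with $\sigma(F)$ small. Part (b) below uses the smoothness in time of reversible chains, as in Aldous (1982). For the removal of periodicity by averaging two consecutive times, see Peres and Sousi (2015) and Hermon and Peres (2017).

**Lemma 4.** *Let $t\ge100\,n$, let $r=\sqrt{n/t}$, and let $f:\mathcal X\to[0,1]$.*

*(a) If $F=\frac1t\sum_{k=0}^{t-1}P^kf$, then $\sigma(F)\le1.01\,r$ and $|P^{2n}F-F|\le0.2\,r$.*

*(b) If $P$ is positive and $F=P^{t-2n}f$, or if $P$ is reversible and $F=\frac12P^{t-2n}(f+Pf)$, then $\sigma(F)\le r/2$.*

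**Proof.** We use that $r\le0.1$ and $\|f-\Pi(f)\|_2\le\frac12$.

(a) Here $|F-PF|\le1/t$ everywhere, so $|P^{2n}F-F|\le2r^2\le 0.2\,r$. By convexity of $V$,
$$V(F)\le\frac1t\sum_{k=0}^{t-1}V(P^kf)=\frac{\|f\|_2^2-\|P^tf\|_2^2}{t}\le\frac1{4t}.$$
Hence $\sigma(F)\le r/\sqrt2+3r^2\le1.01\,r$.

(b) Let $j=t-2n\ge0.98\,t$. For $z\in[0,1]$ and $a>0$ we have $z^a(1-z)\le1/(ea)$. The spectral theorem therefore gives, in both cases,
$$V(F)\le\frac14\sup_{|\lambda|\le1}\lambda^{2j}(1-\lambda^2)\le\frac1{4ej}.$$
It also bounds $\|F-PF\|_2$ by $\frac12\sup_{0\le\lambda\le1}\lambda^j(1-\lambda)$ in the first case, and by $\frac14\sup_{|\lambda|\le1}|\lambda|^j(1-\lambda^2)$ in the second. Both are at most $1/(2ej)$. So
$$\sigma(F)\le\sqrt{\frac n{2ej}}+\frac{3n}{2ej}\le0.44\,r+0.06\,r .\qquad ∎$$

We can now prove our main result.

**Theorem 5.** *Let $P$ have stationary distribution $\Pi$, let $\mu$ be any initial distribution, and let $n\ge1$ and $t\ge100\,n$.*

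*(a) With no further assumptions, $\ h_t\le\bar d_t\le h_n+3\sqrt{n/t}$.*

*(b) If $P$ is positive, then $\ h_t\le d_t\le h_n+\sqrt{n/t}$.*

*(c) If $P$ is reversible, then $\ h_{t+1}\le\big\|\tfrac12(\mu P^t+\mu P^{t+1})-\Pi\big\|\le h_n+\sqrt{n/t}$.*

**Proof.** The lower bounds follow as in (1). For any $F:\mathcal X\to[0,1]$ and $\gamma>0$, Lemma 3 and (2) give
$$\Pi(F)\le2\gamma+\Pi(\varphi)\le2\gamma+h_n+\mu P^{2n}(F)+\frac{\sigma(F)^2}{2\gamma}.$$
Taking the infimum over $\gamma$,
$$\Pi(F)-\mu P^{2n}(F)\;\le\; h_n+2\sigma(F). \tag{4}$$
Now let $f=\mathbf 1_B$, and take $F$ from Lemma 4, so that $\Pi(F)=\Pi(B)$.

In case (b), $\mu P^{2n}(F)=\mu P^t(B)$, and in case (c) it equals $\frac12(\mu P^t+\mu P^{t+1})(B)$. In both cases $2\sigma(F)\le r$. In case (a), $\mu P^{2n}(F)$ is within $0.2\,r$ of $\frac1t\sum_{k<t}\mu P^k(B)$, and $2\sigma(F)\le2.02\,r$. Taking the supremum over $B$ gives the upper bounds. ∎

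To restate this in terms of convergence times, let
$$T(\epsilon)=\inf\{t\ge1:d_t\le\epsilon\},\qquad H(\epsilon)=\inf\{n\ge1:h_n\le\epsilon\}.$$
Choosing $t=\lceil n/\delta^2\rceil$ in Theorem 5(b), we obtain:

**Corollary 6.** *If $P$ is positive and $0<\delta\le\min(\epsilon,0.1)$, then for every initial distribution,*
$$H(\epsilon)\;\le\; T(\epsilon)\;\le\;\big\lceil\delta^{-2}H(\epsilon-\delta)\big\rceil .$$

We also recover the harder half of the theorem of Peres and Sousi (2015) and Oliveira (2012), with no assumption on the state space.

**Corollary 7.** *Let $P$ be positive, $0<\alpha<\frac12$ and $K\ge1$. Suppose $\mathbf E_x[\tau_A]\le K$ for all $x$ and all $A$ with $\Pi(A)\ge\alpha$. Then $\sup_x\|P^t(x,\cdot)-\Pi\|\le\frac14$ for $t\ge C_\alpha K$, where $C_\alpha$ depends only on $\alpha$.*

**Proof.** Take $n=\lceil K/\alpha\rceil$. Then $h_n\le\alpha$ from every start: sets with $\Pi(A)<\alpha$ contribute less than $\alpha$, and Markov's inequality covers the others. Let $\delta=(\frac12-\alpha)/5$ and $s=\lceil n/\delta^2\rceil$. Theorem 5(b) gives
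$$\sup_{x,y}\|P^s(x,\cdot)-P^s(y,\cdot)\|\le2(\alpha+\delta)<1,$$
and the left side is submultiplicative in $s$. ∎

For monotone chains, far fewer sets are needed. Suppose $\mathcal X$ carries a preorder. Call a set increasing if its indicator is, and call $P$ *monotone* if it maps bounded increasing functions to increasing functions.

**Corollary 8.** *Suppose $P$ is positive and monotone, and $\mu$ has a decreasing density $g$ with respect to $\Pi$. Then Theorem 5(b) remains true if the supremum defining $h_n$ is restricted to increasing sets.*

**Proof.** By reversibility, $\mu P^k$ has density $P^kg$. This function is decreasing, by monotonicity and monotone convergence. So we may take $\rho$ to be decreasing, and $d_t=\Pi(B)-\mu P^t(B)$ for the increasing set $B=\{P^tg<1\}$. Then $F=P^{t-2n}\mathbf 1_B$ and $\varphi=(F-\gamma\rho)^+$ are increasing, and (2) uses only the sets $\{\varphi>u\}$. ∎

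**Remark.** Reversibility cannot be dropped from Theorem 5(b), even for lazy chains. On a cycle of length $N$, start from a point, and at each step stay put or move one place clockwise with equal probabilities. As $N\to\infty$, the chain visits every state by time $3N$ with probability tending to 1, so $h_{3N}\to0$. However, $d_t\to1$ whenever $t=o(N^2)$.

## 4. Coupling Bounds.

The usual coupling inequality needs two copies of the chain to agree at the time of interest. Shift-coupling (Aldous and Thorisson, 1993) allows a time lag, but needs the shifted paths to agree from then on. A mere meeting is not enough if the coupling can anticipate the future (Rosenthal, 1997). Indeed, two copies may meet almost surely while their laws remain separated forever (Hirscher and Martinsson, 2018). We now show that when the comparison is with $\Pi$, anticipation costs only a controlled amount.

**Corollary 9.** *Let $Z$ be an $\mathcal X$-valued random variable, defined jointly with the chain in any way. Suppose $Z\in\{X_0,\dots,X_n\}$ on an event of probability at least $1-\eta$. Then the upper bounds of Theorem 5 hold, under the same assumptions, with $h_n$ replaced by $\eta+\|\mathcal L(Z)-\Pi\|$.*

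**Proof.** For every $A$ we have $\mathbf P[Z\in A]\le\eta+\mathbf P_\mu[\tau_A\le n]$. ∎

For instance, suppose the first $n+1$ states are given non-negative weights summing to one, chosen after seeing the whole run and with full knowledge of $\Pi$. This includes thinning schemes such as that of Riabiz et al. (2022). Let $Z$ be a state drawn according to the weights. If the weighted average has bias at most $\epsilon$ for all $[0,1]$-valued functions, then the plain average over $t\ge100\,n$ steps has bias at most $\epsilon+3\sqrt{n/t}$.

**Remark.** When $\mathcal X$ is finite, the max-flow min-cut theorem shows that $h_n$ is exactly the least value of $\mathbf P[Z\notin\{X_0,\dots,X_n\}]$ over all couplings with $Z\sim\Pi$. So the hitting bound and this form of coupling are dual to each other.

At the price of a logarithm, $Z$ can be replaced by a whole stationary path.

**Theorem 10.** *Let $\{X_k\}$ and $\{X_k'\}$ be copies of the chain, started from $\mu$ and $\Pi$ respectively, with any joint law. Suppose that on an event of probability at least $1-\eta$, there are $i,j\le n$ with $X_i=X_j'$. Then for $t\ge100\,n$,*
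$$\bar d_t\;\le\;\eta+4\sqrt{\frac nt\,\log\frac tn}\,.$$
*If $P$ is positive, the same bound holds for $d_t$.*

**Proof.** We first show that $\rho^*=\max_{j\le n}\rho(X_j')$ satisfies
$$\mathbf P[\rho^*>v]\le3/v,\qquad v>0. \tag{5}$$
Let $A=\{\rho>v\}$ and $\psi_j(y)=\mathbf 1_A(y)\,\mathbf P_y[X_1,\dots,X_j\notin A]$. Decomposing according to the last visit to $A$ by time $n$, and using (3),
$$\mathbf P_\Pi[\tau_A\le n]=\sum_{j=0}^n\Pi(\psi_j)\le\frac1v\sum_{j=0}^nm(\psi_j)=\frac1{vn}\sum_{j=0}^n\sum_{k=0}^{2n-1}\mu P^k(\psi_j).$$
Here $\mu P^k(\psi_j)$ is the probability that the last visit to $A$ by time $k+j$ occurs at time $k$. So the terms with a given value of $k+j$ sum to at most 1. There are $3n$ such values, which proves (5). Integrating (5) gives, for $3\gamma\le1$,
$$\mathbf E[\min(1,\gamma\rho^*)]\le3\gamma\Big(1+\log\frac1{3\gamma}\Big). \tag{6}$$

Now take $F$ and $\varphi$ as in Lemma 3. When the paths cross, $\min_{j\le n}\varphi(X_j')\le\max_{i\le n}\varphi(X_i)$. Hence
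$$\mathbf E\Big[\min_{j\le n}\varphi(X_j')\Big]\le\eta+\mu P^{2n}(F)+\frac{\sigma(F)^2}{2\gamma}.$$
On the other hand, $\varphi\ge F-\min(1,\gamma\rho)$. Also, Lemma 2 applied to $1-F$ gives $\mathbf E[\min_{j\le n}F(X_j')]\ge\Pi(F)-\sigma(F)$. Together with (6), this yields
$$\Pi(F)-\mu P^{2n}(F)\le\eta+\sigma(F)+\frac{\sigma(F)^2}{2\gamma}+3\gamma\Big(1+\log\frac1{3\gamma}\Big).$$

Choose $F$ as in the proof of Theorem 5, so that $\sigma(F)\le1.01\,r$. Let $L=\log(t/n)\ge4.6$, and set $3\gamma=r/\sqrt L$. The last term is $(r/\sqrt L)(1+\frac12L+\frac12\log L)\le r\sqrt L$, and the term before it is at most $1.6\,r\sqrt L$. The term $\sigma(F)$, together with the error $0.2\,r$ from Lemma 4(a), is at most $0.6\,r\sqrt L$. The sum is less than $4r\sqrt L$. ∎

Peres et al. (2017) bounded the worst-start mixing time of a finite lazy reversible chain by a multiple of the intersection time of two independent copies. Theorem 10 allows a given start and an arbitrary coupling.

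## 5. Estimation Bounds.

A small bias does not make a single run accurate. For that, the run must visit each large set with high probability. So define
$$e_n=\sup_A\ \Pi(A)\,\mathbf P_\mu[\tau_A>n],\qquad R_t=\sup_{f:\mathcal X\to[0,1]}\mathbf E_\mu\Big|\frac1t\sum_{k=0}^{t-1}f(X_k)-\Pi(f)\Big|.$$
Taking $f=\mathbf 1_A$ shows that $R_t\ge e_t$. Brown (2026, Theorem 3) uses this lower bound for independence samplers. It too has a general converse.

By an *$n$-step estimator* we mean any function of $(X_k,f(X_k))_{0\le k\le n}$ and of independent auxiliary randomness. It may use full knowledge of $P$, $\mu$ and $\Pi$. Let $R_n^*$ be the infimum, over such estimators, of the supremum over $f:\mathcal X\to[0,1]$ of the mean absolute error in estimating $\Pi(f)$.

**Theorem 11.** *For any chain with stationary distribution $\Pi$, any $\mu$, and all $n,t\ge1$,*
$$R_t\;\le\;16\,e_n+60\sqrt{n/t}\;\le\;32\,R_n^*+60\sqrt{n/t}\,.$$

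**Proof.** On $\{\tau_A>n\}$, an estimator gives the same answer for $f=0$ as for $f=\mathbf 1_A$, so its two errors sum to at least $\Pi(A)$. Thus $R_n^*\ge e_n/2$, which gives the second inequality.

For the first, take $F,\varphi,W$ as in Lemma 3, and let $Z\sim\Pi$ be independent of the chain and of $\zeta$. Then
$$\mathbf E\Big[\Big(\varphi(Z)-\max_{k\le n}\varphi(X_k)\Big)^+\Big]=\int_0^1\Pi(\varphi>u)\,\mathbf P_\mu[\tau_{\{\varphi>u\}}>n]\,du\le e_n .$$
Using Lemma 3 and optimising over $\gamma$, we get $\mathbf E[(F(Z)-W)^+]\le e_n+2\sigma(F)$. By Jensen's inequality, $W$ may be replaced by its mean $c=\mu P^{2n}(F)$. Adding the corresponding bound for $1-F$ gives
$$a:=\Pi(|F-c|)\le2e_n+4\sigma(F). \tag{7}$$

Next let $s\ge1$, and let $U$ be independent of the chain with $\mathbf P[U=k]=s^{-1}(1-s^{-1})^k$ for $k\ge0$. Given $f:\mathcal X\to[0,1]$, take $F(x)=\mathbf E_x[f(X_U)]$. Then
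$$f=PF+s(F-PF), \tag{8}$$
so $|F-PF|\le1/s$. Consequently
$$V(F)=\Pi\big((F-PF)(F+PF-2c)\big)\le2a/s.$$
Substituting into (7),
$$a\le2e_n+8\sqrt{an/s}+12n/s\le2e_n+a/2+44n/s .$$
Hence $a\le\bar a:=4e_n+88n/s$. Since $|\Pi(f)-c|\le a$ and $|\mu(F)-c|\le2n/s$, and $f$ was arbitrary, the law of $X_U$ under $\mathbf P_\mu$ satisfies
$$\|\mathcal L(X_U)-\Pi\|\le\bar a+2n/s. \tag{9}$$

With $\xi_i$ as in Lemma 2, equation (8) gives
$$\frac1t\sum_{k=0}^{t-1}f(X_k)-\Pi(f)=\frac1t\sum_{k=0}^{t-1}\big(PF(X_k)-\Pi(F)\big)+\frac st\Big(F(X_0)-F(X_t)+\sum_{i=1}^t\xi_i\Big).$$
Under $\mathbf P_\Pi$, the mean absolute value of this expression is at most
$$2\bar a+s/t+\sqrt{2\bar as/t}\;\le\;3\bar a+1.5\,s/t.$$
Under $\mathbf P_\mu$, starting the average at time $U$ instead of time 0 changes it by at most $U/t$, and $\mathbf E[U]<s$. Since the absolute error lies in $[0,1]$, (9) now gives
$$R_t\le4\bar a+2n/s+2.5\,s/t=16\,e_n+354\,n/s+2.5\,s/t .$$
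Finally, take $s=12\sqrt{nt}$. ∎

## 6. Example #1: Normal Distributions.

Let $\mathcal X=\mathbf R$ and $\Pi=N(0,1)$, and let $P(x,\cdot)=N(\theta x,\,1-\theta^2)$ with $0<\theta<1$. This is one coordinate of a Gibbs sampler for a bivariate normal distribution. It is positive, with eigenvalues $1,\theta,\theta^2,\dots$. It shows that the error term in Theorem 5(b) is optimal to within a factor of 24.

**Theorem 12.** *Let $1\le n\le t$ and $\theta=2^{-1/(2t)}$. Then there is an initial distribution $\mu$ for which $h_n=0$, while both $d_t$ and $\bar d_t$ are at least $\frac1{24}\sqrt{n/t}$.*

**Proof.** Let $u(x)=\mathbf P_x[X_n>x]$. By reversibility $\Pi(u)=\frac12$, so
$$\mu(dx)=\big(\tfrac12+u(x)\big)\,\Pi(dx)$$
is a probability distribution. Run the chain from $\mu$. If $X_n>X_0$, set $Z=X_n$ with probability $1/(1+2u(X_0))$. In all other cases set $Z=X_0$.

Restricted to the event that $X_n$ is selected, the law of $(X_0,X_n)$ is $\frac12\,\Pi(dx)P^n(x,dy)\mathbf 1_{y>x}$. Its first marginal has $\Pi$-density $u/2$, and by reversibility its second has $\Pi$-density $(1-u)/2$. So $Z$ has $\Pi$-density
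$$\big(\tfrac12+u\big)-\tfrac u2+\tfrac{1-u}2=1 .$$
Thus $Z\sim\Pi$, and therefore $h_n=0$.

Now let $B=(0,\infty)$ and $0\le k\le t$. The function $g(x)=P^k(x,B)$ is increasing, and $(X_0,X_n)$ is exchangeable under $\mathbf P_\Pi$. Hence
$$\Pi(B)-\mu P^k(B)=\mathbf E_\Pi\Big[g(X_0)\big(\tfrac12-\mathbf 1_{X_n>X_0}\big)\Big]=\tfrac14\,\mathbf E_\Pi|g(X_0)-g(X_n)| .$$
If $Y$ is an independent $N(0,1-\theta^{2k})$ variable, the last expectation is the probability that $\theta^kX_0+Y$ and $\theta^kX_n+Y$ have opposite signs. These are standard normal variables with correlation $1-\theta^{2k}(1-\theta^n)$. Using $\arccos(1-y)\ge\sqrt{2y}$ and $\theta^{2k}\ge\frac12$, we obtain
$$\Pi(B)-\mu P^k(B)=\frac1{4\pi}\arccos\big(1-\theta^{2k}(1-\theta^n)\big)\ge\frac{\sqrt{1-\theta^n}}{4\pi}.$$
By concavity, $1-\theta^n\ge(1-2^{-1/2})\,n/t$. Since $\sqrt{1-2^{-1/2}}\,/\,(4\pi)>0.043>1/24$, the result follows. ∎

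In this example $H(0)\le n$, while $T(\delta)>t$ whenever $\delta<\frac1{24}\sqrt{n/t}$. So some change of accuracy is necessary in Corollary 6, and the factor $\delta^{-2}$ there has the correct order.

## 7. Example #2: Independence Samplers.

Consider the independence sampler with proposal distribution $Q$ and weight function $w=d\Pi/dQ$, where $0<w<\infty$. From $x$, it proposes $y\sim Q$ and accepts with probability $\min(1,w(y)/w(x))$. It is reversible, and it is positive because
$$\Pi(f\,Pf)\ge\iint f(x)f(y)\min(w(x),w(y))\,Q(dx)\,Q(dy)=\int_0^\infty\Big(\int_{w>z}f\,dQ\Big)^2dz .$$
Roberts and Rosenthal (2011, Lemma 3) showed that it is monotone when states are ordered by weight.

Start the chain from $\mu=Q$, whose density $1/w$ is decreasing. By Corollary 8, we need only consider the sets $\{w>z\}$ and their limits $\{w\ge z\}$. Since a proposal of higher weight is always accepted, the chain enters such a set as soon as a draw from $Q$ falls in it. So, writing
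$$\ell_n=\sup_{z\ge0}\Big(\Pi(w>z)-1+\big(1-Q(w>z)\big)^{n+1}\Big),$$
we have
$$\ell_t\;\le\;\|QP^t-\Pi\|\;\le\;\ell_n+\sqrt{n/t}\,,\qquad t\ge100\,n .$$
The quantity $\ell_n$ is the lower bound in Theorem 8 of Roberts and Rosenthal (2011), for $n+1$ draws and optimised over the level. For this algorithm their direct coupling gives better numerical upper bounds. The advantage of the present argument is that it also applies where no such coupling is available.

## 8. Discussion.

We have shown that the hitting lower bound has a converse from every initial distribution. It holds for the law of the current state of a positive chain, and for the time-averaged law of any chain with a stationary distribution. The error term has the optimal order.

Several points follow from this analysis:

- Slow convergence of a positive chain always has a simple witness. If $t\ge100\,n$ and $d_t>\epsilon+\sqrt{n/t}$, then there is a set $B$ in which the chain stays through time $n$ with probability greater than $\Pi(B)+\epsilon$.
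- Convergence can be proved by finding a stationary point anywhere on the trajectory, or a crossing with a stationary path, even if this requires looking ahead.
- Reweighting or thinning a single run cannot shorten the time needed to remove bias by more than a factor depending only on the accuracy conceded. Theorem 11 gives a similar limit for the error of general estimators.

The bounds also have limitations. The supremum defining $h_n$ may be hard to evaluate without a coupling or a monotone structure. The factor $\delta^{-2}$, although unavoidable in general, is large: for accuracy 0.01, Corollary 6 places the convergence time between $H(0.01)$ and $40{,}000\,H(0.005)$. Finally, because the error is additive, our results concern convergence times at a given accuracy, and do not identify exact polynomial rates. It would be useful to find classes of algorithms for which the error can be made multiplicative.

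## REFERENCES

D.J. Aldous (1982), Some inequalities for reversible Markov chains. J. London Math. Soc. (2) **25**, 564–576.

D.J. Aldous and H. Thorisson (1993), Shift-coupling. Stoch. Proc. Appl. **44**, 1–14.

R.M. Anderson, H. Duanmu, and A. Smith (2018), Mixing times and hitting times for general Markov processes. arXiv:1810.06087.

C. Andrieu, A. Lee, S. Power, and A.Q. Wang (2022), Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. Ann. Stat. **50**, 3592–3618.

R. Basu, J. Hermon, and Y. Peres (2017), Characterization of cutoff for reversible Markov chains. Ann. Prob. **45**, 1448–1487.

A. Brown (2026), Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

G. Deligiannidis, P.E. Jacob, E.M. Khribch, and G. Wang (2026), On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

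R. Douc, E. Moulines, and P. Soulier (2007), Computable convergence rates for sub-geometric ergodic Markov chains. Bernoulli **13**, 831–848.

L.E. Dubins and G. Schwarz (1988), A sharp inequality for sub-martingales and stopping-times. Astérisque **157–158**, 129–145.

J. Hermon (2018), A technical report on hitting times, mixing and cutoff. ALEA **15**, 101–120. arXiv:1501.01869.

J. Hermon and Y. Peres (2017), The power of averaging at two consecutive time steps: proof of a mixing conjecture by Aldous and Fill. Ann. Inst. H. Poincaré Prob. Stat. **53**, 2030–2042.

T. Hirscher and A. Martinsson (2018), Segregating Markov chains. J. Theor. Prob. **31**, 1512–1538.

L. Lovász and P. Winkler (1998), Mixing times. In Microsurveys in Discrete Probability, DIMACS Series **41**, 85–133.

R.I. Oliveira (2012), Mixing and hitting times for finite Markov chains. Electronic J. Prob. **17**. arXiv:1108.1708.

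Y. Peres, T. Sauerwald, P. Sousi, and A. Stauffer (2017), Intersection and mixing times for reversible chains. Electronic J. Prob. **22**. arXiv:1412.8458.

Y. Peres and P. Sousi (2015), Mixing times are hitting times of large sets. J. Theor. Prob. **28**, 488–519.

M. Riabiz, W.Y. Chen, J. Cockayne, P. Swietach, S.A. Niederer, L. Mackey, and C.J. Oates (2022), Optimal thinning of MCMC output. J. Roy. Stat. Soc. B **84**, 1059–1081.

G.O. Roberts and J.S. Rosenthal (2011), Quantitative non-geometric convergence bounds for independence samplers. Methodol. Comput. Appl. Prob. **13**, 391–403.

J.S. Rosenthal (1997), Faithful couplings of Markov chains: now equals forever. Adv. Appl. Math. **18**, 372–381.
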